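# MINIMAX RATES FOR THE COVARIANCE OF THE LIMIT EMPIRICAL PROCESS UNDER ASSOCIATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast the covariance function $\Gamma$ of the limit empirical process of a stationary associated sequence with bounded density can be estimated in the uniform norm. If the covariances of the variables are $O(k^{-a})$ for a given $a>4$, the minimax rate is $n^{-(a-1)/(2a-1)}$. The histogram estimator misses this rate for every truncation lag up to $n/4$. We attain it with an estimator that removes local averages from the contribution of the large lags. If the covariances decrease geometrically, the minimax rate is $\sqrt{\ln n/n}$ and the histogram attains it. In both cases the upper bounds hold almost surely with an additional factor $\sqrt{\ln\ln n}$. They extend to the eigenvalues of the integral operator with kernel $\Gamma$ on a compact interval, and are optimal for the largest one. For $2<a\le4$ we give upper and lower bounds that do not match.

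**Keywords:** association, empirical process, histogram estimation, long-run covariance, minimax rates.

**AMS Subject Classification (2020):** 62G05, 62G20, 62G30.

## 1. Introduction

Let $X_n$, $n\ge1$, be a stationary sequence with distribution function $F$. When the dependence is weak enough, its empirical process has a centered Gaussian limit with covariance

$$\Gamma(s,t)=F(s\wedge t)-F(s)F(t)+\sum_{k=1}^\infty\big(\varphi_k(s,t)+\varphi_k(t,s)\big),\tag{1.1}$$

where $\varphi_k(s,t)=\mathrm P(X_1\le s,X_{k+1}\le t)-F(s)F(t)$. To calibrate statistics of Kolmogorov–Smirnov or Cramér–von Mises type one has to estimate $\Gamma$ or its eigenvalues. We consider sequences that are associated in the sense of Esary, Proschan and Walkup [6]: any two bounded, coordinatewise nondecreasing functions of finitely many of the variables have nonnegative covariance. For such sequences, with a bounded density, Louhichi [11] proved the weak convergence when $\mathrm{Cov}(X_1,X_{k+1})=O(k^{-a})$, $a>4$. Demichev [5] lowered the exponent under an additional assumption on the bivariate laws.

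Mean square convergence of histogram estimators of $\Gamma$ was studied by Franche [7], and kernel estimators by Azevedo and Oliveira [1]. Our starting point is Henriques and Oliveira [9]. For covariances of order $e^{-\theta k}$ they obtained the almost sure rate $n^{-\beta}\ln n$, $\beta<\min\{1,\theta\}/3$, for the histogram estimator and its eigenvalues. Their method excludes polynomial decrease. In [10], the closest work to ours, the same authors derived uniform strong rates for the histogram under both geometric and polynomial decrease. To our knowledge, the optimal rate has not been identified in either case.

We prove that the minimax rate is $\sqrt{\ln n/n}$ under geometric decrease and $n^{-(a-1)/(2a-1)}$ under polynomial decrease with $a>4$, which is the whole range of Louhichi's theorem. The second rate requires a new estimator. Indeed, for every truncation lag up to $n/4$, the worst-case error of the histogram is at least of order $n^{-(a-2)/(2a-2)}$. As $a\downarrow4$ the two exponents tend to $3/7$ and $1/3$.

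The reason is that the tail of (1.1) beyond lag $q$ has integral $O(q^{1-a})$ but may have height $q^{1-a/2}$. A large bias thus takes the form of narrow peaks. These peaks survive when a local average is subtracted, while most of the sampling noise does not. Our estimator therefore uses many more lags than the histogram, and subtracts from each group of lags an average over a window that shrinks as the lag grows.

Section 2 defines the estimators and Section 3 collects covariance inequalities. Section 4 proves deviation inequalities by a recursive blocking argument, in which the indicators are smoothed differently at each block length. The upper bounds are in Section 5, the lower bounds in Section 6 and the results on eigenvalues in Section 7. For $2<a\le4$ we prove strong consistency with a polynomial rate, but the optimal rate remains open.

## 2. Definitions and assumptions

Fix $B_0,M>0$. We always assume

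**(A1)** $X_n$, $n\ge1$, is strictly stationary, associated and square integrable, and $X_1$ has a density bounded by $B_0$.

We also assume one of the following conditions, where $a>2$ and $\theta>0$:

**(P)** $\mathrm{Cov}(X_1,X_{k+1})\le Mk^{-a}$ for all $k\ge1$;

**(G)** $\mathrm{Cov}(X_1,X_{k+1})\le Me^{-\theta k}$ for all $k\ge1$.

The corresponding classes of laws are denoted by $\mathcal P_a$ and $\mathcal E_\theta$. The positive constants $C,c$ may change from line to line. They depend only on $B_0$, $M$, $a$ or $\theta$, and on fixed auxiliary parameters, so our probability bounds are uniform over these classes. We write $\|\cdot\|$ for the supremum norm. A number is called *dyadic* if it equals $2^j$ for some $j\in\mathbb Z$.

Let $\widehat F_n$ be the empirical distribution function. The histogram estimator of [9] is

$$\widehat\Gamma_n(s,t)=\widehat F_n(s\wedge t)-\widehat F_n(s)\widehat F_n(t)+\sum_{k=1}^{q_n}\big(\widehat\varphi_{k,n}(s,t)+\widehat\varphi_{k,n}(t,s)\big),\tag{2.1}$$

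where

$$\widehat\varphi_{k,n}(s,t)=\frac1{n-k}\sum_{i=1}^{n-k}I(X_i\le s,X_{i+k}\le t)-\widehat F_n(s)\widehat F_n(t).$$

We now define the estimator to be used under (P) with $a>4$. Suppose first that $n\ge2$ is dyadic. For $m$ dividing $n$, put

$$\widehat V_m(s,t)=\frac1n\sum_{b=1}^{n/m}\widehat R_{m,b}(s)\widehat R_{m,b}(t),\qquad \widehat R_{m,b}(s)=\sum_{i=(b-1)m+1}^{bm}\big(I(X_i\le s)-\widehat F_n(s)\big),$$

and $\widehat A_m=2\widehat V_{2m}-\widehat V_m$. This is a batch means form of the trapezoidal lag window of Politis and Romano [14]; see Zhu and Politis [18] for such windows in functional time series.

Let $q$ be the largest dyadic integer with $q^{2a-1}\le n$, and define $J$ by $2^J=q^2$. Put

$$m_j=2^jq,\qquad \delta_j=2^{-3j/2},\qquad \Pi_jG(s,t)=\delta_j^{-2}\int_0^{\delta_j}\!\!\int_0^{\delta_j}G(s+u,t+v)\,du\,dv.$$

The *filtered estimator* is

$$\widetilde\Gamma_n=\widehat A_q+\sum_{j=1}^J(\mathrm{Id}-\Pi_j)\big(\widehat A_{m_j}-\widehat A_{m_{j-1}}\big).\tag{2.2}$$

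For general $n\ge2$ we set $\widetilde\Gamma_n=\widetilde\Gamma_{n'}$, where $n'$ is the largest dyadic integer not exceeding $n$. The estimator is symmetric. It uses $a$ through the choice of $q$, and does not use $F$, $B_0$ or $M$. We write

$$x_n=n^{-(a-1)/(2a-1)},\qquad\text{so that}\qquad x_n\asymp\sqrt{q/n}\asymp q^{1-a}\asymp q^a/n.$$

## 3. Notation and preliminary results

The following form of Newman's inequality [12] is Theorem 1.5.3 in Bulinski and Shashkin [2].

**Lemma 3.1.** *Let $\xi=(\xi_1,\dots,\xi_d)$ be associated and square integrable. If $f$ and $g$ have Lipschitz constants $L_i$ and $L_i'$ in the $i$-th variable, then*

$$|\mathrm{Cov}(f(\xi),g(\xi))|\le\sum_{i,j}L_iL_j'\,\mathrm{Cov}(\xi_i,\xi_j).$$

The variables $U_i=F(X_i)$ are associated and uniform on $[0,1]$. By Lemma 3.1,

$$\rho_k:=\mathrm{Cov}(U_1,U_{k+1})\le B_0^2\,\mathrm{Cov}(X_1,X_{k+1}).$$

Almost surely, $I(X_i\le s)=I(U_i\le F(s))$ for all $i$ and $s$. Hence $\Gamma$, $\widehat\Gamma_n$ and $\widehat V_m$ are the corresponding functions for the sequence $U_i$, evaluated at $(F(s),F(t))$. In this section and the next we work with the $U_i$.

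Let $\mathcal M$ be the set of probability mixtures of the functions $I_{(-\infty,s]}$, $s\in\mathbb R$, restricted to $[0,1]$. For bounded $f$ put

$$\xi_i(f)=f(U_i)-\int_0^1f,\qquad R_m(f)=\sum_{i=1}^m\xi_i(f).$$

When it appears as such an argument, $I_{(-\infty,s]}$ is abbreviated to $s$. Let $R_m^*=\sup_s|R_m(s)|$ and $\alpha_k=\sup_{s,t}\mathrm{Cov}(\xi_1(s),\xi_{k+1}(t))$. The variables $h(U_i)$, $h\in\mathcal M$, $i\ge1$, form an associated family. For $h,h'\in\mathcal M$ we have

$$|R_m(h)|\le R_m^*,\qquad 0\le\mathrm{Cov}(h(U_1),h'(U_{k+1}))\le\alpha_k.$$

For dyadic $\eta\le1$ and $s\in[i\eta,(i+1)\eta)$, the *ramp* $r_{\eta,s}\in\mathcal M$ equals $1$ up to $i\eta$, equals $0$ from $(i+1)\eta$ on, and is linear in between. The *bumps of mesh* $\eta$ are the $1/\eta$ functions $r_{\eta,s+\eta}-r_{\eta,s-\eta}$, $s\in[0,1)$. Each bump takes values in $[0,1]$, equals $1$ on one cell $[i\eta,(i+1)\eta]$, is supported in three cells and has integral at most $2\eta$.

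The bound used in [9] is $\alpha_k\le C\rho_k^{1/3}$. The improvement of the exponent to $1/2$, up to a logarithm, is due to Demichev [4]. We include a short proof of the version we need.

**Lemma 3.2.** *For $k\ge1$ we have $\alpha_k\le Ck^{-a/2}\ln(2k)$ under* (P)*, and $\alpha_k\le Cke^{-\theta k/2}$ under* (G)*.*

**Proof:** Fix $s,t\in[0,1]$ and let $H(u,v)=\mathrm{Cov}(\xi_1(s+u),\xi_{k+1}(t-v))$. This function is nonnegative and vanishes if $u\ge1$ or $v\ge1$. By Hoeffding's identity its integral over $\mathbb R^2$ is $\rho_k$. For $u>0$ and $0\le v<v'$,

$$H(0,v)-H(0,v')-H(u,v)+H(u,v')=-\mathrm{Cov}\big(I_{(s,s+u]}(U_1),I_{(t-v',t-v]}(U_{k+1})\big)\le uv'.$$

Take an integer $p\ge1$ and $y,z\in[1,2]$. Put $u_j=2^{-j}y$ and $v_j=2^{j-p}z$ for $0\le j\le p$, and $v_{-1}=0$. Summing the inequality over $(u,v,v')=(u_j,v_{j-1},v_j)$ gives

$$H(0,0)\le\sum_{j=1}^pH(u_j,v_{j-1})+4(p+1)2^{-p}.$$

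As $(y,z)$ ranges over $[1,2]^2$, the points $(u_j,v_{j-1})$ range over nonoverlapping rectangles of area $2^{-p-1}$. Integration yields $\alpha_k\le2^{p+1}\rho_k+4(p+1)2^{-p}$. Choose $2^p\asymp k^{a/2}$ under (P) and $2^p\asymp e^{\theta k/2}$ under (G). ■

In particular, if (P) holds with $a>4$, then

$$\sum_{k>m}\alpha_k\le Cm^{-\nu},\qquad\text{where }\nu=\frac{a-1}3\in\Big(1,\frac a2-1\Big).\tag{3.1}$$

## 4. Deviation inequalities

The first lemma combines the truncation of Fuk and Nagaev [8] with Newman's comparison of characteristic functions.

**Lemma 4.1.** *Let $I_1,\dots,I_K$ be intervals of integers at mutual distances at least $p\ge1$, with $L$ elements in all. Let $W_r$ be a centered function of $(U_i)_{i\in I_r}$ that is $\Lambda$-Lipschitz in each variable. If $\sum_r\mathbb EW_r^2\le w^2$, then for $u\ge1$,*

$$\mathrm P\Big(\Big|\sum_rW_r\Big|>5uw,\ \max_r|W_r|\le\frac wu\Big)\le2e^{-u^2}+\frac{C\Lambda^2L}{w^2}\sum_{k\ge p}\rho_k.$$

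**Proof:** Let $W_r'$ be $W_r$ clipped at $\pm w/u$, and let $S=\sum_r(W_r'-\mathbb EW_r')$. Since $\sum_r|\mathbb EW_r'|\le(u/w)\sum_r\mathbb EW_r^2\le uw$, the event implies $|S|>4uw$.

Let $S'$ be the sum of independent copies of the terms of $S$. Bernstein's inequality gives $\mathrm P(|S'|>3uw)\le2e^{-u^2}$. Detaching one term at a time and applying Lemma 3.1 to real and imaginary parts, we get

$$|\mathbb Ee^{i\lambda S}-\mathbb Ee^{i\lambda S'}|\le4\lambda^2\Lambda^2L\sum_{k\ge p}\rho_k.$$

Fix a smooth function $\chi$ with $I_{[-3,3]}\le\chi\le I_{[-4,4]}$. Then

$$\mathrm P(|S|>4uw)\le\mathrm P(|S'|>3uw)+\Big|\mathbb E\chi\Big(\frac S{uw}\Big)-\mathbb E\chi\Big(\frac{S'}{uw}\Big)\Big|.$$

Fourier inversion bounds the last term as required, since $\int\lambda^2|\widehat\chi(\lambda)|\,d\lambda<\infty$. ■

*For the rest of this section,* (P) *holds with $a>4$.*

We shall iterate Lemma 4.1. Induction on the block length was used for moment inequalities by Shao and Yu [16]. Here we also let the class of functions change with the length, so that shorter sums are tested on fewer and smoother functions.

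For a bounded function $g$ on $[0,1]^m$ and a finite class $\mathcal G$ of such functions, put

$$g_b=g(U_{(b-1)m+1},\dots,U_{bm}),\qquad S_\ell(g)=\sum_{b=1}^\ell(g_b-\mathbb Eg_b),\qquad\|S_\ell\|_{\mathcal G}=\max_{g\in\mathcal G}|S_\ell(g)|.$$

**Lemma 4.2.** *Fix $\beta\in(0,1/10)$ and $D\ge1$. Let $N\ge4$ be dyadic, $w>0$ and $w_\ell=w(\ell/N)^\beta$. For each dyadic integer $\ell\le N$, let $\mathcal G_\ell$ be a class of at most $DN^D$ functions on $[0,1]^m$ that are $\Lambda_\ell$-Lipschitz in each variable. Suppose that, for all dyadic integers $k\le\ell\le N$ and all $g\in\mathcal G_\ell$,*

(i) $|g|\le DwN^{-3\beta}$;

(ii) $\mathrm{Var}\,S_k(g)\le Dw_\ell^2\,k/\ell$;

(iii) $|S_k(g)|\le D\big(\|S_k\|_{\mathcal G_k}+w_k\big)$.

*Then, for $1\le u\le\ln N$,*

$$\mathrm P\big(\|S_N\|_{\mathcal G_N}>Cuw\big)\le4|\mathcal G_N|e^{-u^2}+CN^{-D}+CN^{(a+1)\beta}\Delta,$$

*where $\Delta=Nm\,w^{-2}\max_\ell|\mathcal G_\ell|\Lambda_\ell^2(\ell m)^{1-a}$.*

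**Proof:** We may assume that $N$ is large. Let $K\in[N^\beta,2N^\beta)$ be dyadic, and put

$$p_\ell(u)=\mathrm P\big(\|S_\ell\|_{\mathcal G_\ell}>10\sqrt D\,uw_\ell\big).$$

If $\ell<K$, then (i) gives $\|S_\ell\|_{\mathcal G_\ell}\le4DN^{-\beta}w_\ell$, so $p_\ell(u)=0$.

If $\ell\ge K$, split $S_\ell$ into $K$ runs of $k=\ell/K$ terms. Since $w_k\le N^{-\beta^2}w_\ell$, for large $N$ we have

$$D\big(10\sqrt D\ln N+1\big)w_k\le\sqrt D\,w_\ell/\ln N.$$

By (iii) and stationarity, outside an event of probability $Kp_k(\ln N)$ all runs of all $g\in\mathcal G_\ell$ are therefore bounded by $\sqrt D\,w_\ell/u$. Using (ii), apply Lemma 4.1 to the odd runs and to the even runs. This gives

$$p_\ell(u)\le Kp_k(\ln N)+|\mathcal G_\ell|\Big(4e^{-u^2}+C\Lambda_\ell^2\,\ell m\,(km)^{1-a}w_\ell^{-2}\Big).$$

Iterate this from $\ell=N$. There are at most $1/\beta$ steps, and the terms produced at length $\ell$ are multiplied by $N/\ell$. After the first step $u=\ln N$, so the later exponential terms add up to $O(N^{-D})$. Each of the remaining terms is at most $CK^{a-1}N^{2\beta}\Delta$. ■

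We first apply this to the empirical process itself.

**Theorem 4.3.** *Fix $\varepsilon>0$ and $p\ge4$. For every dyadic integer $N$,*

a) $\mathrm P(R_N^*>y)\le CN^{1+\varepsilon}y^{-1-a}$ *whenever* $y\ge N^{1/2+\varepsilon}$;

b) $\mathbb E\big(|R_N(h)|^p;\ R_N^*\le N^{1/2+1/p}\big)\le CN^{p/2}$ *for all* $h\in\mathcal M$.

**Proof:** Since $R_N^*\le N$, we may assume that $N$ is large and $y\le N$. We use Lemma 4.2 with $m=1$ and $\sqrt N\le w\le N$. If $w_\ell\ge\ell$, let $\mathcal G_\ell=\{0\}$. Otherwise let $\mathcal G_\ell$ consist of all ramps whose mesh $\eta$ is the dyadic number in $(w_\ell/(2\ell),w_\ell/\ell]$. As $r_{\eta,s-\eta}\le I_{(-\infty,s]}\le r_{\eta,s+\eta}$, in both cases

$$R_\ell^*\le\|S_\ell\|_{\mathcal G_\ell}+2w_\ell.$$

This implies (iii). Condition (i) is clear, and (ii) follows from $\sum\alpha_k<\infty$ and $w_\ell^2\ge\ell$. If $w_\ell<\ell$, then

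$$|\mathcal G_\ell|\Lambda_\ell^2\ell^{1-a}\le C\ell^{4-a}w_\ell^{-3}\le Cw_\ell^{1-a}.$$

With $D\ge a$, the last two terms of Lemma 4.2 are thus at most $CN^{1+2a\beta}w^{-1-a}$. Taking $u=\ln N$, $w=y/(C\ln N)$ and $\beta$ small proves a).

For b), take $w=\sqrt N$ and keep in $\mathcal G_N$ only the two ramps that bracket a given indicator. For small $\beta$ we obtain

$$\mathrm P\big(|R_N(s)|>Cu\sqrt N\big)\le8e^{-u^2}+C/N,\qquad1\le u\le\ln N.$$

Integrating in $u$ bounds the contribution of $\{|R_N(s)|\le C\sqrt N\ln N\}$ by $CN^{p/2}$. The complementary event has probability $O(1/N)$, and the integrand is at most $N^{p/2+1}$. This proves b) for indicators, and Jensen's inequality extends it to $\mathcal M$. ■

Integration of a) gives, for $y\ge N^{1/2+\varepsilon}$ and $r\in\{2,4\}$,

$$\mathbb E\big((R_N^*)^r;\ R_N^*>y\big)\le CN^{1+\varepsilon}y^{r-1-a}.\tag{4.1}$$

The next lemma measures how much noise is removed by taking local differences.

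**Lemma 4.4.** *There is $\gamma=\gamma(a)>2/3$ with the following property. If $m$ is a dyadic integer, $h\in\mathcal M$, and $f$ is a difference of two members of $\mathcal M$ with $\int_0^1|f|\le\delta$, then*

$$\mathbb ER_m(f)^2\le Cm\delta^\gamma,\qquad\mathbb E\big(R_m(f)^2R_m(h)^2\big)\le C(m^2\delta^\gamma+m).$$

**Proof:** We may assume $0<\delta\le1$. Put

$$v_m=m^{-1}\mathbb ER_m(f)^2=\sum_{k\in\mathbb Z}(1-|k|/m)_+\,c_k,$$

where the autocovariances $c_k$ of $f(U_i)$ satisfy $|c_k|\le4\alpha_{|k|}$. Let $\varepsilon=(\nu-1)/4$, let $\mu\ge2$ be dyadic, and put $y=\mu^{1/2+\varepsilon}$. We have $|R_m(f)|\le2R_m^*$ and $\mathbb E|R_m(f)|\le2m\delta$. Splitting according to whether $R_m^*\le y$ and using (4.1), we obtain, for $m\le\mu$,

$$v_m\le4y\delta+Cm^\varepsilon y^{1-a}\le C\big(\mu^{1/2+\varepsilon}\delta+\mu^{-\nu}\big).$$

For $m>\mu$ put $\lambda=2-\mu/m\in[1,2]$. The lags $|k|\le\mu/2$ cancel in $v_m-\lambda v_\mu+(\lambda-1)v_{\mu/2}$. Hence $v_m\le2v_\mu+C\mu^{-\nu}$ by (3.1), and the final bound in the last display holds for all dyadic $m$. The choice $\mu\asymp\delta^{-1/(\nu+1/2+\varepsilon)}$ gives

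$$v_m\le C\delta^{\gamma_1},\qquad\gamma_1=\frac\nu{\nu+1/2+\varepsilon}>\frac23.$$

Fix $\gamma\in(2/3,\gamma_1)$, $p>4$ and $z\ge1$, and let $E=\{R_m^*\le m^{1/2+1/p}\}$. We split the mixed moment into three parts.

- The complement of $E$ contributes at most $Cm$, by (4.1).
- The event $\{|R_m(h)|\le z\sqrt m\}$ contributes at most $Cz^2m^2\delta^{\gamma_1}$.
- The rest contributes at most $(z\sqrt m)^{4-p}\,\mathbb E(R_m(f)^2|R_m(h)|^{p-2};E)\le Cm^2z^{4-p}$, by Hölder's inequality and Theorem 4.3 b).

Take $z^2=\delta^{\gamma-\gamma_1}$, and $p$ so large that $(p-4)(\gamma_1-\gamma)\ge2\gamma$. ■

We now come to the main estimate. Let $V_m(s,t)=m^{-1}\mathbb E\big(R_m(s)R_m(t)\big)$, and for a function $G$ on $[0,1]^2$ let

$$\omega(G,\delta)=\sup\big\{|G(s,t)-G(s',t')|:\ |s-s'|\le\delta,\ |t-t'|\le\delta\big\}.$$

The proof uses chaining along Lipschitz approximations of indicators, as in Dehling, Durieu and Volný [3].

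**Theorem 4.5.** *Let $n$ be dyadic, let $q$ be as in Section 2, let $m\in[q,2q^3]$ be dyadic and let $1\le u\le(\ln n)^{2/3}$. With probability at least $1-Ce^{-u^2}-Cn^{-c}$,*

$$\omega(\widehat V_m-V_m,\delta)\le Cu\sqrt{\frac{m\,\delta^\gamma\ln(2/\delta)}n}+Cx_nn^{-c}\qquad\text{for all }\delta\in(0,1].$$

**Proof:** We may assume that $n$ is large. Put $\kappa=\min\{\nu-1,1\}/100$ and

$$N=n/m,\qquad T=q^{\kappa/2}(q+\sqrt m),\qquad w_*=\sqrt{nq^{1-\kappa}},\qquad z=w_*/T.$$

From $q\le n^{1/7}$ and $q\le m\le2q^3$ we get

$$N\ge\tfrac12n^{4/7},\qquad T\le3n^{0.22},\qquad z\ge\tfrac13n^{0.35},\qquad T^2m^{-\nu}\le4q^{1-\kappa}.\tag{4.2}$$

*Step 1: centering and clipping.* Let $R_{m,b}$ denote $R_m$ computed on the $b$-th block. Then

$$\widehat V_m(s,t)=\frac1n\sum_{b=1}^NR_{m,b}(s)R_{m,b}(t)-\frac m{n^2}R_n(s)R_n(t).$$

By Theorem 4.3 a) with small $\varepsilon$, the last term is uniformly at most $2q^3n^{2\varepsilon-1}\le Cx_nn^{-c}$, outside an event of probability $C/n$.

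Let $\tau$ denote clipping at $\pm T$. For $h,h'\in\mathcal M$ put $Y(h,h')=\tau(R_m(h))\,\tau(R_m(h'))$, viewed as a function on $[0,1]^m$. Replacing each product in the sum by its clipped version changes the first term by at most

$$\frac1n\sum_{b=1}^N(R_{m,b}^*)^2I(R_{m,b}^*>T).$$

By (4.1) with $\varepsilon=\kappa/8$, this variable has mean at most $Cm^{\kappa/8}T^{1-a}\le Cx_nq^{-\kappa}$. The same bound holds for the change in the expectation. By Markov's inequality, it suffices to prove the theorem for $n^{-1}S_N(Y(s,t))$ in place of $\widehat V_m-V_m$.

*Step 2: two families of functions.* Write $Y_j(s,t)=Y(r_{2^{-j},s},r_{2^{-j},t})$. For $j\ge0$, let $\mathcal H_j$ consist of the differences

$$Y_j(s,t)-Y_{j'}(s',t'),\qquad j'\in\{j,(j-1)_+\},\quad|s-s'|\le2^{-j},\quad|t-t'|\le2^{-j},$$

with $s,t,s',t'\in[0,1]$. This class has at most $C4^j$ members, each $4T2^j$-Lipschitz in every variable. Let $\mathcal T_\eta$ consist of the functions

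$$T\min\Big\{T,\sum_{i=1}^md(u_i)\Big\},\qquad d\text{ a bump of mesh }\eta.$$

These $1/\eta$ functions are $T/\eta$-Lipschitz in every variable and have mean at most $2Tm\eta$. The only member of $\mathcal T_1$ is constant.

Suppose that $h,h'\in\mathcal M$ agree outside an interval of length $6\eta$. Covering it by seven cells, we find $g^1,\dots,g^7\in\mathcal T_\eta$ with

$$T\,|\tau(R_m(h))-\tau(R_m(h'))|\le2(g^1+\dots+g^7)+6Tm\eta.$$

Consequently each of the following functions $g$ is bounded in absolute value by $CTm\eta$ plus a sum of a bounded number of members of $\mathcal T_\eta$:

- the members of $\mathcal H_j$, if $2^{-j}\le\eta$;
- $Y(s,t)-Y_j(s,t)$, if $2^{-j}\le\eta$;
- $Y(s,t)-Y(s',t')$, if $|s-s'|\le\eta$ and $|t-t'|\le\eta$.

The same is true of the members of $\mathcal T_{\eta'}$, $\eta'\le\eta$, since the support of a bump of mesh $\eta'$ is covered by four cells of length $\eta$. For all these functions $g$ and all $k$,

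$$|S_k(g)|\le C\big(\|S_k\|_{\mathcal T_\eta}+kTm\eta\big).\tag{4.3}$$

*Step 3: variances.* Each $g\in\mathcal H_j\cup\mathcal T_\eta$ is a function of at most four sums $R_m(h)$, $h\in\mathcal M$, and is $T$-Lipschitz in each of them. Apply Lemma 3.1 to the variables $h(U_i)$. By (3.1) and (4.2),

$$\sum_{b\ge3}|\mathrm{Cov}(g_1,g_b)|\le CT^2m\sum_{k>m}\alpha_k\le Cmq^{1-\kappa}.$$

Thus $\mathrm{Var}\,S_k(g)\le k(3\,\mathrm{Var}\,g_1+Cmq^{1-\kappa})$. Clipping is a contraction, so Lemma 4.4 yields

$$\mathrm{Var}\,S_k(g)\le\begin{cases}Ckm\,(m2^{-j\gamma}+q^{1-\kappa}),&g\in\mathcal H_j,\\ Ckm\,(T^2\eta^{2/3}+q^{1-\kappa}),&g\in\mathcal T_\eta.\end{cases}\tag{4.4}$$

*Step 4: application of Lemma 4.2.* Let $\beta=1/(20(a+5))$ and $z_\ell=z(\ell/N)^\beta$. Let $\eta_\ell$ be the largest dyadic number not exceeding $\min\{1,z_\ell/(\ell m)\}$. It is nonincreasing in $\ell$. Write $\eta_N=2^{-j_*}$, so that $1\le j_*\le C\ln n$.

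Fix $j\le j_*$ and put $w^2=nm2^{-j\gamma}+w_*^2$. Take $\mathcal G_N=\mathcal H_j$ and, for $\ell<N$,

$$\mathcal G_\ell=\mathcal T_{\eta_\ell}\cup\mathcal H_j\ \text{ if }2^{-j}>\eta_\ell,\qquad\mathcal G_\ell=\mathcal T_{\eta_\ell}\ \text{ otherwise}.$$

Then $|\mathcal G_\ell|\le C\eta_\ell^{-2}\le CN^4$ and $\Lambda_\ell\le4T/\eta_\ell$. If $\eta_\ell=1$ we may take $\Lambda_\ell=0$.

Condition (i) holds because $|g|\le2T^2=2w_*T/z\le18w_*n^{-0.13}$.

Condition (ii) for $\mathcal H_j$ follows from (4.4), since $\ell m\,w^2/n=w^2\ell/N\le w_\ell^2$. For $\mathcal T_{\eta_\ell}$ we also use $z_\ell\ge n^{1/4}$, which gives

$$\ell m\,T^2\eta_\ell^{2/3}\le T^2n^{1/3}z_\ell^{2/3}\le T^2z_\ell^2\le w_\ell^2.$$

For (iii), a member of $\mathcal G_\ell$ either belongs to $\mathcal G_k$ or satisfies (4.3) with $\eta=\eta_k$, and $kTm\eta_k\le Tz_k\le w_k$.

Finally, $1/\eta_\ell\le2\ell m/z_\ell$ whenever $\eta_\ell<1$. Since $a>4$ and $\ell m\le n$,

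$$\Delta\le CN^{4\beta}\,n\,z^{-6}\max_\ell(\ell m)^{5-a}\le CN^{4\beta}n^2z^{-6}\le CN^{4\beta}n^{-0.1}.$$

Lemma 4.2, with $\sqrt{u^2+3j}$ in place of $u$, now gives

$$\mathrm P\Big(\|S_N\|_{\mathcal H_j}>C\sqrt{u^2+3j}\,\big(\sqrt{nm2^{-j\gamma}}+w_*\big)\Big)\le C4^je^{-u^2-3j}+Cn^{-1/20}.\tag{4.5}$$

The same verification, with $w=w_*$ and $\mathcal G_\ell=\mathcal T_{\eta_\ell}$ for all $\ell$, gives

$$\mathrm P\big(\|S_N\|_{\mathcal T_{\eta_N}}>Cw_*\ln N\big)\le Cn^{-1/20}.\tag{4.6}$$

*Step 5: chaining.* Exclude the events in (4.5), $0\le j\le j_*$, and in (4.6). Their total probability is at most $Ce^{-u^2}+Cn^{-c}$.

Let $|s-s'|,|t-t'|\le2^{-j}$, with $j\le j_*$. Pass from $Y(s,t)$ through $Y_{j_*}(s,t),\dots,Y_j(s,t)$ to $Y_j(s',t')$, and from there in the same way to $Y(s',t')$. The first and last differences are controlled by (4.3) with $\eta=\eta_N$. The others belong, up to sign, to the classes $\mathcal H_i$, $j\le i\le j_*$, at most two to each class. Hence

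$$|S_N(Y(s,t))-S_N(Y(s',t'))|\le Cu\sqrt{(1+j)\,nm\,2^{-j\gamma}}+Cw_*\ln^2n.$$

For $j>j_*$ this follows directly from (4.3) and (4.6). Since $w_*/n\le Cx_nq^{-\kappa/2}$, division by $n$ completes the proof. ■

## 5. Convergence rates

Our main result concerns the filtered estimator.

**Theorem 5.1.** *Suppose* (A1) *and* (P) *hold with $a>4$. Then*

a) *for $1\le u\le\sqrt{\ln n}$,*

$$\mathrm P\Big(\sup_{s,t\in\mathbb R}|\widetilde\Gamma_n(s,t)-\Gamma(s,t)|>Cu\,n^{-\frac{a-1}{2a-1}}\Big)\le Ce^{-u^2}+Cn^{-c};$$

b) $\displaystyle\sup_{s,t\in\mathbb R}|\widetilde\Gamma_n(s,t)-\Gamma(s,t)|=O\Big(n^{-\frac{a-1}{2a-1}}\sqrt{\ln\ln n}\Big)$ *a.s.*

**Proof:** It suffices to consider large dyadic $n$. We return to the original scale, composing $V_m$ with $F$ in each argument. The function $A_m=2V_{2m}-V_m$ is obtained from (1.1) by giving the $k$-th term the weight $\min\{1,(2-k/m)_+\}$. Replacing each $\widehat A_m$ by $A_m$ in (2.2) gives

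$$\Gamma_n^\circ=A_{q^3}-\sum_{j=1}^J\Pi_j(A_{m_j}-A_{m_{j-1}}).$$

By (3.1), $\|\Gamma-A_{q^3}\|\le Cq^{-3\nu}=Cq^{1-a}$. The functions $\varphi_k$ are nonnegative and have integral $\mathrm{Cov}(X_1,X_{k+1})$. Therefore

$$0\le\Pi_j(A_{m_j}-A_{m_{j-1}})\le2\delta_j^{-2}\sum_{k>m_{j-1}}\mathrm{Cov}(X_1,X_{k+1})\le Cq^{1-a}2^{(4-a)j}.$$

Since $a>4$, it follows that $\|\Gamma_n^\circ-\Gamma\|\le Cx_n$.

Now apply Theorem 4.5 to each $m_i$, $0\le i\le J+1$, with $\sqrt{u^2+i}$ in place of $u$. All the resulting bounds hold outside an event of probability $Ce^{-u^2}+Cn^{-c}$. In the uniform scale $\widehat V_m-V_m$ vanishes at $(1,1)$, so the choice $\delta=1$ gives $\|\widehat A_q-A_q\|\le Cux_n$.

For the other terms, note that

$$\widehat A_{m_j}-\widehat A_{m_{j-1}}=2\widehat V_{m_{j+1}}-3\widehat V_{m_j}+\widehat V_{m_{j-1}}.$$

A shift by at most $\delta_j$ changes $F$ by at most $\min\{1,B_0\delta_j\}$. The $j$-th term of $\widetilde\Gamma_n-\Gamma_n^\circ$ is therefore uniformly bounded by

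$$Cu(1+j)\,x_n\,2^{j/2-3j\gamma/4}+Cx_nn^{-c}.$$

Since $\gamma>2/3$ and $J\le C\ln n$, these bounds add up to at most $Cux_n$. This proves a).

For b), take $u^2=2\ln\ln n$ and apply the Borel–Cantelli lemma along dyadic $n$. ■

Under geometric decrease the filter is not needed.

**Theorem 5.2.** *Suppose* (A1) *and* (G) *hold, and let $q_n=\lceil c_0\ln n\rceil$ with $c_0>1/\theta$. Then*

a) $\mathrm P\big(\|\widehat\Gamma_n-\Gamma\|>Cu\sqrt{\ln n/n}\big)\le Ce^{-u^2}$ *for $n>q_n$ and* $1\le u\le\sqrt{\ln n}$;

b) $\|\widehat\Gamma_n-\Gamma\|=O\big(\sqrt{\ln n\,\ln\ln n/n}\big)$ *a.s.*

**Proof:** We work with the $U_i$ and write $q$ for the truncation lag. Expanding the products gives

$$\widehat\varphi_{k,n}(s,t)=\frac1n\sum_{i=1}^n\xi_i(s)\xi_{i+k}(t)-\frac{R_n(s)R_n(t)}{n^2}+O\Big(\frac kn\Big),\tag{5.1}$$

with an absolute constant in the remainder. Let $Z_L(f,g)$ be the centered version of $\sum_{i=1}^L\sum_{k=1}^q\xi_i(f)\xi_{i+k}(g)$, and let $Z_L^*=\sup_{s,t}|Z_L(s,t)|$. By (5.1) and Lemma 3.2, for $q=q_n$,

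$$\|\widehat\Gamma_n-\Gamma\|\le C\Big(\frac{Z_n^*+R_n^*}n+\frac{q(R_n^*)^2}{n^2}+\frac1{\sqrt n}\Big).\tag{5.2}$$

Let $f,g$ be differences of members of $\mathcal M$, one of which has $L^1$ norm at most $\delta$. The covariance of $\xi_i(f)\xi_{i+k}(g)$ and $\xi_j(f)\xi_{j+k'}(g)$ is the sum of two products of covariances and a fourth cumulant. A covariance or cumulant involving the small function is $O(\delta)$.

Each covariance or cumulant is also $O(e^{-cd})$, where $d$ is the diameter of its set of indices. To see this, split the indices at their largest gap. By Lemmas 3.1 and 3.2, all joint moments factor across the gap up to $O(e^{-cd})$, and exact factorization would make the cumulant vanish. Using $\min\{\delta,e^{-cd}\}\le\sqrt\delta\,e^{-cd/2}$ and summing, we get

$$\mathrm{Var}\,Z_L(f,g)\le CLq\sqrt\delta.\tag{5.3}$$

Similarly, $\mathrm{Var}\,R_L(f)\le CL\sqrt\delta$ if $\int_0^1|f|\le\delta$.

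We claim that, for fixed $C_1$, $q\le C_1\ln L$ and $1\le u\le(\ln L)^{2/3}$,

$$\mathrm P\big(Z_L^*+\sqrt q\,R_L^*>Cu\sqrt{Lq}\big)\le Ce^{-u^2}+CL^{-4}.\tag{5.4}$$

Assume that $L$ is large, and chain along the ramps of mesh $2^{-j}\ge1/L$. By bilinearity, the initial values and the increments at level $j$ are sums of at most two terms $Z_L(f,g)$ with $\delta=C2^{-j}$. There are $O(4^j)$ such terms.

Split each term into runs of $\lceil L^{1/8}\rceil$ consecutive values of $i$, the last run possibly shorter. By (5.3), Lemma 4.1 applies to the odd and to the even runs, with $w=C\sqrt{Lq}\,2^{-j/4}\ge L^{1/4}$ and with $\sqrt{u^2+3j}$ in place of $u$. The runs are bounded by $CqL^{1/8}\le w/\ln L$, so the restriction on the maximum is automatic. We have $\Lambda\le CqL$, and the gaps exceed $L^{1/8}/2$, so the covariance term is smaller than any power of $1/L$. A union bound and summation over $j$ give the bound $Cu\sqrt{Lq}$ at the finest mesh. The same argument gives $Cu\sqrt L$ for $R_L$.

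Passing from the finest mesh to the indicators changes $Z_L$ and $\sqrt q\,R_L$ by at most $Cq(\max_d|R_L(d)|+q)$, where $d$ ranges over the bumps of that mesh. Lemma 4.1, with the same runs, $w=CL^{1/4}$ and $u=\ln L$, bounds this maximum by $CL^{1/4}\ln L$ outside an event of probability $CL^{-4}$. This proves (5.4), and a) follows from (5.2).

For b), let $2^p\le n<2^{p+1}$. On this range $q_n$ takes a bounded number of values. The binary expansion of $n$ splits $\{1,\dots,n\}$ into intervals $(i2^r,(i+1)2^r]$, at most one for each $r\le p$. Those with $r<p/3$ contribute $O(q2^{p/3})$ to $Z_n^*+\sqrt q\,R_n^*$. For each $r\ge p/3$, apply (5.4) to all $2^{p+1-r}$ such intervals, with $u^2=2\ln p+p-r$. The exceptional probabilities add up to $O(p^{-2})$. By the Borel–Cantelli lemma, almost surely for large $n$,

$$Z_n^*+\sqrt q\,R_n^*\le Cq2^{p/3}+C\sum_{r\le p}\sqrt{2^rq\,(2\ln p+p-r)}\le C\sqrt{nq\ln\ln n}.$$

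Now use (5.2). ■

For slower polynomial decrease, Lemma 3.2 gives the following rate, which we do not claim to be optimal.

**Theorem 5.3.** *Suppose* (A1) *and* (P) *hold with $a>2$, and let $q_n=\lceil n^{1/(2a)}\rceil$. Then $\|\widehat\Gamma_n-\Gamma\|=O\big(n^{-(a-2)/(4a)}\ln^3n\big)$ a.s.*

**Proof:** For $k\ge0$, let $W_i$ be the centered version of $I(U_i\le s,U_{i+k}\le t)$. By Lemma 3.1,

$$|\mathrm{Cov}(W_i,W_{i+j})|\le2\alpha_j+\alpha_{j+k}+\alpha_{|j-k|}.$$

A sum of $L$ consecutive terms thus has variance at most $CL$, uniformly in $k,s,t$. The Rademacher–Menshov inequality, in the form of Serfling [15], then gives $\mathbb E\max_{L\le N}(\sum_{i\le L}W_i)^2\le CN\ln^2N$.

Put $D_{k,N}=\max_{L\le N}\sup_{s,t}|\sum_{i\le L}W_i|$. Monotonicity and a grid of mesh of order $N^{-1/4}$, which has $O(N^{1/2})$ points, give $\mathbb ED_{k,N}\le CN^{3/4}\ln N$. For large dyadic $N$ and $N/2<n\le N$,

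$$\|\widehat\Gamma_n-\Gamma\|\le\frac CN\sum_{k=1}^{q_N}(D_{k,N}+D_{0,N})+Cq_n^{1-a/2}\ln n.$$

By Markov's inequality and the Borel–Cantelli lemma, the first term is almost surely $O(q_NN^{-1/4}\ln^3N)$. ■

## 6. Optimality of the rates

We use Le Cam's two-point method; see Tsybakov [17]. Both examples below are nondecreasing functions of independent variables, and so are associated [6].

*A Gaussian example.* Let $\zeta_i,\zeta_i'$ be independent standard normal variables, let $\ell\ge2$ and $0\le r\le1/2$, and put

$$X_i=\frac1{B_0}\Big(\sqrt{1-r}\,\zeta_i+\sqrt{r/\ell}\,\sum_{j=1}^\ell\zeta_{i+j}'\Big).\tag{6.1}$$

This sequence satisfies (A1), and its correlation at lag $k\ge1$ is $r(1-k/\ell)_+$. Write $\Gamma_r$ for its limit covariance. The derivative of the standard bivariate normal distribution function with respect to the correlation is the density. Hence, on any fixed compact square,

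$$\Gamma_r(s,t)-\Gamma_0(s,t)\ge c\,\ell r.\tag{6.2}$$

*An example with a narrow peak.* Let $\ell\ge1$ and $\pi=(1-e^{-1/\ell})/2$. Let $\sigma_1$ be uniform on $\{-1,1\}$, and let $\upsilon_i,\upsilon_i'$ be uniform on $[0,1]$, all independent. Put $\sigma_{i+1}=-1$ if $\upsilon_i'<\pi$, $\sigma_{i+1}=1$ if $\upsilon_i'>1-\pi$, and $\sigma_{i+1}=\sigma_i$ otherwise. This chain is stationary, with $\mathbb E\sigma_1\sigma_{k+1}=e^{-k/\ell}$.

For $0<\delta\le1/4$ and $x\in[0,1]$, let $\psi(x)=(\delta-|x-\frac12|)_+$ and $G_\sigma(x)=x-\sigma\psi(x)$. Define

$$X_i=\frac2{B_0}\,G_{\sigma_i}^{-1}(\upsilon_i).\tag{6.3}$$

The marginal law is uniform on $[0,2/B_0]$, and $\varphi_k(s,t)=e^{-k/\ell}\psi(B_0s/2)\psi(B_0t/2)$. Thus $\mathrm{Cov}(X_1,X_{k+1})=4B_0^{-2}\delta^4e^{-k/\ell}$. The law belongs to $\mathcal P_a$ if $\delta=c\,\ell^{-a/4}$ with $c$ small, which we assume from now on. At the median $s_0=1/B_0$,

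$$\Gamma(s_0,s_0)=\frac14+\frac{2\delta^2}{e^{1/\ell}-1}\ge\frac14+\ell\delta^2.\tag{6.4}$$

**Theorem 6.1.** *Let $a>2$ and $\theta>0$. For all large $n$ and every estimator $\overline\Gamma_n$ based on $X_1,\dots,X_n$,*

a) $\displaystyle\sup_{\mathrm P\in\mathcal P_a}\mathrm P\Big(\|\overline\Gamma_n-\Gamma\|\ge c\max\big\{n^{-\frac{a-1}{2a-1}},\,n^{1-\frac a2}\big\}\Big)\ge\frac18$;

b) $\displaystyle\sup_{\mathrm P\in\mathcal E_\theta}\mathrm P\Big(\|\overline\Gamma_n-\Gamma\|\ge c\sqrt{\ln n/n}\Big)\ge\frac18$.

**Proof:** In (6.1) take $r=c_1(n\ell)^{-1/2}$, with $c_1=\min\{1/2,MB_0^2\}$. If $\ell=\lfloor n^{1/(2a-1)}\rfloor$, then $r\le c_1\ell^{-a}$ and the law is in $\mathcal P_a$. If $\ell=\lfloor\ln n/(2\theta)\rfloor$, then $r\le c_1e^{-\theta\ell}$ and the law is in $\mathcal E_\theta$.

Let $1+\mu_i$ be the eigenvalues of the correlation matrix of the sample, so that $\mu_i\ge-r\ge-1/2$. The Kullback–Leibler divergence with respect to the independent case $r=0$ is

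$$\frac12\sum_i\big(\mu_i-\ln(1+\mu_i)\big)\le\frac12\sum_i\mu_i^2\le n\ell r^2\le\frac14.$$

By Pinsker's inequality, the total variation distance is at most $1/2$. By (6.2), the two values of $\Gamma(0,0)$ differ by at least $c\sqrt{\ell/n}$. Under one of the two laws, the estimator therefore errs by at least half this amount with probability at least $1/4$. This proves b) and the first bound in a).

For the second bound, let $\mathrm P_1$ be the law of the sample (6.3) with $\ell=n$. Let $\mathrm P_0$ be the law of the independent sample obtained by setting all $\sigma_i=1$. That sequence is also in $\mathcal P_a$, and has $\Gamma(s_0,s_0)\le1/4$. The event $\sigma_1=\dots=\sigma_n=1$ has probability at least $1/4$, so $\mathrm P_1\ge\mathrm P_0/4$. Hence $\mathrm P_0(E)+\mathrm P_1(E^c)\ge1/4$ for every event $E$. By (6.4), the two values of $\Gamma(s_0,s_0)$ differ by at least $n\delta^2=cn^{1-a/2}$, and the bound follows. ■

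Thus the rates in Theorems 5.1 a) and 5.2 a) are minimax. The second term in Theorem 6.1 a) dominates when $a<(7+\sqrt{17})/4\approx2.78$, so the rate of Theorem 5.1 cannot extend to all $a>2$.

We next show that the histogram does not attain the rate of Theorem 5.1.

**Theorem 6.2.** *Let $a>4$. For all large $n$ and every deterministic $q_n$ with $1\le q_n\le n/4$,*

$$\sup_{\mathrm P\in\mathcal P_a}\mathrm P\Big(\|\widehat\Gamma_n-\Gamma\|\ge c\,n^{-\frac{a-2}{2a-2}}\Big)\ge c.$$

**Proof:** Write $q=q_n$, and let $c_2\in(0,1)$ be a small constant.

Suppose first that $q\le c_2n^{1/(a-1)}$, so that $q^2/n\le\sqrt{q/n}$. Use (6.3) with $\ell=3q$, and put $\xi_i=I(X_i\le s_0)-\frac12$. By (5.1),

$$\widehat\Gamma_n(s_0,s_0)\le\frac14+Q+C\sqrt{q/n},\qquad Q=\frac2n\sum_{i=1}^n\sum_{k=1}^q\xi_i\xi_{i+k}.$$

Given the chain, the $\xi_i$ are independent with means $\pm\delta$. So $Q$ has conditional mean at most $2q\delta^2$ and conditional variance at most $C(q+q^2\delta^2)/n\le Cq/n$. By Chebyshev's inequality and (6.4), with probability at least $1/2$,

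$$\Gamma(s_0,s_0)-\widehat\Gamma_n(s_0,s_0)\ge q\delta^2-C\sqrt{q/n}\ge cq^{1-a/2},$$

provided $c_2$ is small enough. This gives the claim in the first case.

Now suppose that $q>c_2n^{1/(a-1)}$, and take independent variables. At the median, $\widehat\Gamma_n-\Gamma$ is a polynomial $W$ of degree two in independent symmetric signs $\varepsilon_i$. For $k\le q$ and $n\ge10$, the coefficient of $\varepsilon_i\varepsilon_{i+k}$ is

$$\frac1{2(n-k)}-\frac{2q+1}{2n^2}\ge\frac1{5n}.$$

Hence $\mathbb EW^2\ge cq/n$. Bonami's inequality gives $\mathbb EW^4\le81(\mathbb EW^2)^2$; see O'Donnell [13, Chapter 9]. By the Paley–Zygmund inequality, $|W|\ge c\sqrt{q/n}$ with probability bounded away from zero. ■

## 7. Estimation of the eigenvalues

Let $\mu$ be a finite measure on $\mathbb R$. For a bounded symmetric kernel $G$, let $\lambda_1(G)\ge\lambda_2(G)\ge\dots$ be the positive eigenvalues of its integral operator on $L^2(\mu)$, followed by zeros if there are finitely many. Lebesgue measure on a compact interval is the setting of [9]. The choice $\mu=dF$ corresponds to the Cramér–von Mises statistic.

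**Theorem 7.1.**

a) *Under their respective assumptions, Theorems 5.1, 5.2 and 5.3 remain true when the uniform error is replaced by $\sup_i|\lambda_i(\widetilde\Gamma_n)-\lambda_i(\Gamma)|$ or $\sup_i|\lambda_i(\widehat\Gamma_n)-\lambda_i(\Gamma)|$, with constants depending also on $\mu(\mathbb R)$.*

b) *Let $\mu$ be Lebesgue measure on a fixed nondegenerate compact interval, and let $a>2$. For all large $n$, every estimator $\overline\lambda_n$ satisfies*

$$\sup_{\mathrm P\in\mathcal P_a}\mathrm P\big(|\overline\lambda_n-\lambda_1(\Gamma)|\ge cn^{-\frac{a-1}{2a-1}}\big)\ge\frac14,\qquad\sup_{\mathrm P\in\mathcal E_\theta}\mathrm P\big(|\overline\lambda_n-\lambda_1(\Gamma)|\ge c\sqrt{\ln n/n}\big)\ge\frac14.$$

**Proof:** By the min-max principle, $|\lambda_i(G)-\lambda_i(G')|$ is at most the norm of the operator with kernel $G-G'$, and hence at most $\mu(\mathbb R)\|G-G'\|$. This proves a).

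For b), use the two Gaussian laws from the proof of Theorem 6.1. The kernel $\Gamma_0$ is pointwise nonnegative, so its largest eigenvalue has a nonnegative unit eigenfunction $e$. By (6.2),

$$\lambda_1(\Gamma_r)\ge\iint\Gamma_r(s,t)e(s)e(t)\,d\mu(s)\,d\mu(t)\ge\lambda_1(\Gamma_0)+c\,\ell r\Big(\int e\,d\mu\Big)^2.$$

The function $e$ does not depend on $n$, so the two eigenvalues differ by at least $c\sqrt{\ell/n}$. The two-point argument of Theorem 6.1 completes the proof. ■
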